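# A Note on the Limits of Merging Rejection Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $L$ analyses of the same $n$ hypotheses each control the false discovery rate (FDR) at level $\alpha$ and together report at most $m\le n/2$ hypotheses. We study deterministic rules that see only the $L$ rejection sets and select among the reported hypotheses. Under arbitrary dependence, every rule that ignores the labels of the hypotheses owes its FDR guarantee to a weighted average of e-values with an additive slack. We then determine the cost of keeping the discoveries common to all analyses. For rules that also ignore the order of the analyses, the smallest worst-case FDR is within a factor of four of $\min\{1,L\alpha,\alpha\sum_{i\le m}1/i\}$, and we find its exact limit as $L\to\infty$. For fixed $L$ and $m\to\infty$, no order-invariant rule that keeps common discoveries improves on the union. In the same limit, if the analyses are conditionally i.i.d. runs, the optimal inflation factor at small $\alpha$ is about $\sqrt{2L/\pi}$. Reporting the median run attains it, whereas averaging e-values incurs the factor $L$.

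*Keywords:* Aggregation; Derandomization; E-values; False discovery rate; Minimax lower bound

## 1 Introduction

A large collection of hypotheses is often tested more than once, by different procedures, in different studies, or with different random seeds. Each analysis may control the false discovery rate (FDR), for instance through the Benjamini-Hochberg (BH) procedure [Benjamini and Hochberg, 1995], but the investigator must report a single list. A modest requirement is that this list contain every hypothesis that all the analyses reject.

E-values offer a general way to produce one list. Li and Zhang [2025a] wrote the BH, Storey and Barber-Candès procedures and their flexible versions as instances of the e-BH procedure [Wang and Ramdas, 2022]. Their Proposition 5 shows that weighted averages of the resulting e-values retain FDR control. Related constructions appear in Banerjee et al. [2023], Ren and Barber [2024] and Ignatiadis et al. [2024]. Averaging is known to lose power [Lee and Ren, 2024, Li and Zhang, 2025b], and it can discard a hypothesis that every analysis rejects. For a single hypothesis, weighted averaging is the only admissible way to merge e-values [Wang, 2025], but that result does not say what can be achieved with rejection sets.

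In this work, we determine how far averaging can be improved by deterministic rules that select among the reported hypotheses and use nothing but the rejection sets. Under arbitrary dependence and label invariance, the only possible improvement is an additive slack (Theorem 1). For symmetric rules, we bound the cost of keeping common discoveries within a factor of four and find it exactly in the limit of many analyses (Theorem 2). The slack is needed to attain this limit unless few hypotheses are reported. Finally, for long lists, independence between the analyses does not lower the cost to first order in the level, while independent repetition of one analysis lowers the inflation factor from $L$ to order $\sqrt L$ (Theorem 3).

## 2 Preliminaries

### 2.1 Rejection sets and merging rules

Index the hypotheses by $[n]=\{1,\dots,n\}$ and let $\mathcal H_0$ be the set of nulls. For $R,S\subseteq[n]$, write
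$$\mathrm{FDP}_S(R)=\frac{|R\cap S|}{1\vee|R|}.$$
Throughout, $\alpha\in(0,1)$, $L\ge2$ and $1\le m\le n/2$. A *profile* is a tuple $\mathbf R=(R_1,\dots,R_L)$ of subsets of $[n]$, with union $U=U(\mathbf R)$. A *merging rule* is a deterministic map $\Phi$ on profiles with $\Phi(\mathbf R)\subseteq U(\mathbf R)$. It may depend on $n,m,L$ and $\alpha$.

**Assumption 1.** The random profile satisfies $|U|\le m$ and $\mathbb E[\mathrm{FDP}_{\mathcal H_0}(R_l)]\le\alpha$ for every $l$.

The worst-case FDR, denoted by $\mathrm{FDR}^*(\Phi)$, is the supremum of $\mathbb E[\mathrm{FDP}_{\mathcal H_0}(\Phi(\mathbf R))]$ over all null sets and joint laws satisfying Assumption 1. For the union it is at most $L\alpha$, since $\mathrm{FDP}_S(U)\le\sum_l\mathrm{FDP}_S(R_l)$.

### 2.2 Symmetry and quotas

A rule is *order-invariant* if permuting $R_1,\dots,R_L$ leaves its output unchanged. It is *label-invariant* if it commutes with permutations of $[n]$, and *symmetric* if it has both properties. A label-invariant rule makes the same decision for two hypotheses that lie in exactly the same sets $R_l$.

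A rule has *quota* $k\in[L]$ if it selects every hypothesis that lies in at least $k$ of the sets, whenever $|U|\le m$. It is free to select others. Quota $L$ means that common discoveries are kept. The intersection, the majority vote and the union are all symmetric and have quota $L$.

### 2.3 Averaged e-values and the e-BH procedure

Under Assumption 1, the quantities
$$e_i^l=\frac{n\,\mathbb 1\{i\in R_l\}}{\alpha(1\vee|R_l|)}$$
satisfy $\sum_{i\in\mathcal H_0}\mathbb E[e_i^l]\le n$ [Banerjee et al., 2023]. For a BH rejection set they are the e-values in equation (6) of Li and Zhang [2025a]. Their mean over $l$ is $n\mu_i/\alpha$, where
$$\mu_i=\frac1L\sum_{l=1}^L\frac{\mathbb 1\{i\in R_l\}}{1\vee|R_l|}$$
is the inclusion rate of Dai et al. [2023]. We write $\mu(S)=\sum_{i\in S}\mu_i$.

The *averaged e-BH procedure* at level $\gamma\alpha$ applies e-BH to these means. It returns the largest set $R$ such that
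$$\gamma\mu_i\ge1/|R|\quad\text{for all }i\in R,\tag{1}$$
and its output contains every set satisfying (1).

Any profile with $|U|\le m$ gives a lower bound for an order-invariant rule:
$$\mathrm{FDR}^*(\Phi)\ge\mathrm{FDP}_S(\Phi(\mathbf R))\,\min\{1,\alpha/\mu(S)\}\quad\text{for every }S.\tag{2}$$
To see this, take $\mathcal H_0=S$. Present the sets in uniformly random order with probability $\min\{1,\alpha/\mu(S)\}$, and present empty sets otherwise.

## 3 Connections between merging rules and the e-BH procedure

### 3.1 The e-BH procedure with slack

Given a profile and non-negative weights $w=(w_1,\dots,w_L)$, define
$$\Delta_w(R)=\sum_{i\in R}\Big(\frac1{|R|}-\sum_{l=1}^Lw_l\frac{\mathbb 1\{i\in R_l\}}{1\vee|R_l|}\Big)_+=\max_{S\subseteq[n]}\Big\{\mathrm{FDP}_S(R)-\sum_{l=1}^Lw_l\mathrm{FDP}_S(R_l)\Big\}.\tag{3}$$
This measures how far the weighted e-values on $R$ fall short of the e-BH threshold. When every $w_l$ equals $\gamma/L$, we write $\Delta_\gamma(R)=\sum_{i\in R}(1/|R|-\gamma\mu_i)_+$.

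**Theorem 1.** *A label-invariant merging rule satisfies $\mathrm{FDR}^*(\Phi)\le\beta$ if and only if there are $w_1,\dots,w_L,\lambda\ge0$ such that $\lambda+\alpha\sum_lw_l\le\beta$ and*
$$\Delta_w(\Phi(\mathbf R))\le\lambda\quad\text{for every profile with }|U|\le m.$$
*If $\Phi$ is symmetric, the weights can be taken equal.*

*Proof.* Given in Appendix A.1. □

Call $\{i:\mu_i\ge t\}$, for $t>0$, a *level set*. Let $\Phi_{\gamma,\lambda}$ return the largest level set $R$ with $\Delta_\gamma(R)\le\lambda$. The empty set always qualifies. This rule is symmetric, and Theorem 1 gives $\mathrm{FDR}^*(\Phi_{\gamma,\lambda})\le\gamma\alpha+\lambda$. The averaged e-BH procedure is $\Phi_{\gamma,0}$.

### 3.2 Rejection sets produced by the BH procedure

Assumption 1 allows very irregular inputs. The next result shows that, at small levels, knowing that the inputs come from BH gives almost no extra freedom on short lists.

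We say that the analyses are *BH analyses* if each applies BH at level $\alpha$ to its own p-value vector, in which the null p-values are i.i.d. uniform and independent of the non-null p-values. The $L$ vectors may be arbitrarily dependent, and no bound on $|U|$ is imposed.

**Proposition 1.** *Suppose a symmetric rule $\Phi$ has FDR at most $\beta$ for all BH analyses, and $\delta=(m+1)(\alpha+\beta+1/n)<1$. Then, on every profile with $|U|\le m$, the output of $\Phi$ is contained in that of the averaged e-BH procedure at level $\beta/(1-\delta)$.*

*Proof.* Given in Appendix B.3. □

## 4 The cost of keeping common discoveries

### 4.1 Nested rejection sets

**Example 1.** Let $q\ge2$ be an integer with $q^{L-1}\le m$, and take $R_l=[q^{l-1}]$. Every analysis rejects hypothesis 1. A symmetric rule with quota $L$ returns a nonempty union of the blocks $D_l=R_l\setminus R_{l-1}$, where $R_0=\emptyset$. Let $D_j$ be the last block included.

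If $j\ge2$, then $D_j$ makes up at least a fraction $1-1/q$ of the output, and $\mu(D_j)<1/L$. If $j=1$, it is the whole output, and $\mu(D_1)<q/\{(q-1)L\}$. In both cases, (2) gives
$$\mathrm{FDR}^*(\Phi)\ge(1-1/q)\min\{1,L\alpha\}.$$
For instance, suppose three analyses at level 5% report nested lists of sizes 1, 10 and 100. Any symmetric rule that reports anything on this input has worst-case FDR at least 13.5%.

The same profile satisfies
$$|\Phi(\mathbf R)|\,\mu_i<\frac q{(q-1)L}\quad\text{for }i\in D_j.\tag{4}$$
If $\beta\le L\alpha$ in Proposition 1, then $\delta\to0$ as $\alpha\to0$ and $n\to\infty$ with $m=q^{L-1}$ fixed. Hence, in this limit, every symmetric rule that always keeps common discoveries has worst-case FDR at least $(L-o(1))\alpha$, even over BH analyses.

### 4.2 The optimal symmetric rule

A *chain* of length $K$ is a sequence of integers $0=r_0<r_1\le\dots\le r_K\le m$. Define
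$$h_m(K)=\max_{\text{chains}}\sum_{j=1}^K\Big(1-\frac{r_{j-1}}{r_j}\Big),\qquad h_m(0)=0,$$
and extend $h_m$ to $[0,\infty)$ by linear interpolation. Write $\ell_m=\sum_{i=1}^m1/i$.

**Theorem 2.** *Let $\beta^*$ be the smallest value of $\mathrm{FDR}^*$ among symmetric rules with quota $k$, and put $\tau=\alpha L/k$. For every $0<x\le1/\tau$,*
$$\frac k{k+x}\,\tau h_m(x)\le\beta^*\le\min\{L\alpha,\ \tau h_m(1/\tau)\}.\tag{5}$$
*Some rule $\Phi_{\gamma,\lambda}$ has quota $k$ and worst-case FDR at most $\tau h_m(1/\tau)$. In particular,*
$$\tfrac14\min\{1,L\alpha,\tau\ell_m\}\le\beta^*\le\min\{1,L\alpha,\tau\ell_m\}.$$

*Proof.* Given in Appendix A.2. □

At $x=1/\tau$, the lower bound in (5) is $\tau h_m(1/\tau)\,L\alpha/(1+L\alpha)$. The two bounds therefore meet as the number of analyses grows.

**Corollary 1.** *Let $L\to\infty$ with $m$, $\alpha$ and $k/L$ fixed, and suppose $\tau<1$.*

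*(a) We have $\beta^*\to\tau h_m(1/\tau)$. This limit equals $\tau\ell_m$ if $m\le1/\tau$. It is always at most*
$$1-(1-\tau)\,m^{-\tau/(1-\tau)},$$
*with equality when $1/\tau$ and $m^{\tau/(1-\tau)}$ are integers.*

*(b) The smallest worst-case FDR among averaged e-BH procedures with quota $k$ tends to $\min\{1,\tau\ell_m\}$. This is strictly larger than the limit in (a) whenever $m>1/\tau$.*

*Proof.* Given in Appendix B.4. □

**Example 2.** Take $m=512$ and many analyses at level $0.05$, and require that every hypothesis rejected by at least half of them be kept. Then $\tau=0.1$. The best symmetric rule has limiting worst-case FDR exactly $0.55$. For averaged e-BH the figure is about $0.68$.

### 4.3 Unequal treatment of the analyses

Without order invariance, one can simply report $R_1$. The next result shows that, for long lists, any inflation factor below two gives some analysis a veto.

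**Proposition 2.** *Let $\alpha\le1/2$, let $q\ge1/\alpha$ be an integer, and let $m\ge1+q+\dots+q^L$. Suppose $\Phi$ is label-invariant, has quota $L$, and satisfies $\mathrm{FDR}^*(\Phi)<(2-1/q)\alpha$. Then there is an index $l$ such that, on every profile with $|U|\le m$, the output is empty or intersects $R_l$.*

*Proof.* Given in Appendix B.5. □

The factor two is sharp, since $R_1\cup R_2$ has worst-case FDR at most $2\alpha$ and gives no analysis a veto.

## 5 Independent analyses and repeated runs

We now restrict the dependence between the analyses. Separate studies give independent rejection sets. Reruns of a randomized procedure, as in Ren and Barber [2024], give sets that are i.i.d. conditionally on the data. Label invariance is not required in this section.

Fix a total order on the subsets of $[n]$, for example by size and then lexicographically. The *$j$th rank rule* sorts $R_1,\dots,R_L$ in this order and reports the $j$th set. Let $V_{(j)}$ be the $j$th order statistic of $L$ independent uniform variables on $[0,1]$, and define
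$$\psi_j(\alpha)=\max_{0\le u\le1-\alpha}P(u\le V_{(j)}\le u+\alpha).$$

**Theorem 3.** *Fix $L$ and $\alpha$, and let $m\to\infty$ with $n\ge2m$. Under Assumption 1, the smallest worst-case FDR among order-invariant rules with quota $L$ behaves as follows.*

*(a) Over arbitrarily dependent rejection sets, it tends to $\min\{1,L\alpha\}$.*

*(b) Over independent rejection sets, it lies between $L\alpha(1-\alpha)^{L-1}-o(1)$ and $L\alpha$.*

*(c) Over i.i.d. rejection sets, and also over conditionally i.i.d. rejection sets, it tends to $\min_j\psi_j(\alpha)$. In both classes, the $j$th rank rule has FDR at most $\psi_j(\alpha)$ for every $m$.*

*Moreover, $c_L=\lim_{\alpha\to0}\min_j\psi_j(\alpha)/\alpha$ is attained at the median rank $j=\lceil L/2\rceil$, for which $\psi_j(\alpha)\le c_L\alpha$ at every level. We have $c_L=L\binom{L-1}{(L-1)/2}2^{1-L}$ for odd $L$, and $c_L\sim\sqrt{2L/\pi}$ as $L\to\infty$.*

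*Proof.* Given in Appendix A.3. □

Thus the median of three runs has FDR at most $3\alpha/2$, and the median of five has FDR at most $15\alpha/8$. Averaging e-values does not achieve this saving.

**Example 3.** Let $m\ge q^{L-1}$ for an integer $q\ge2$. By (1) and (4), an averaged e-BH procedure with quota $L$ needs $\gamma\ge L(1-1/q)$.

Take $\mathcal H_0=\{2,\dots,q\}$. Let each run independently report $\mathcal H_0$ with probability $\alpha$, and $\{1\}$ otherwise. If both sets occur, then $[q]$ satisfies (1). If only $\mathcal H_0$ occurs, then $\mathcal H_0$ satisfies (1). The FDR is therefore at least $(1-1/q)\{1-(1-\alpha)^L\}$, which is close to $L\alpha$ for large $q$ and small $\alpha$.

# Appendices

## A Proofs of the main results

Theorem 2 rests on two propositions, proved in Appendix B. Write $\theta=k/L$, so that $\tau=\alpha/\theta$.

**Proposition A.1.** *The function $h_m$ is nondecreasing and concave, and*
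$$\tfrac12\min\{x,\ell_m\}\le h_m(x)\le\min\{x,\ell_m\}.$$
*It equals $x$ exactly when $x\le1$, and it equals $\ell_m$ exactly when $x\ge m$. For $x>1$, we have $h_m(x)\le x-(x-1)m^{-1/(x-1)}$, with equality when $x$ and $m^{1/(x-1)}$ are integers.*

**Proposition A.2.** *Let $\gamma,\lambda\ge0$ and $g=\gamma\theta$.*

*(a) If $h_m(K)\le g+\lambda K$ for all integers $K\ge0$, then $\Phi_{\gamma,\lambda}$ has quota $k$.*

*(b) If a label-invariant rule with quota $k$ satisfies $\Delta_\gamma(\Phi(\mathbf R))\le\lambda$ whenever $|U|\le m$, then $h_m(x)\le g+(\lambda+g/k)x$ for all $x\ge0$.*

### A.1 Proof of Theorem 1

*Proof.* By (3), the condition $\Delta_w(\Phi(\mathbf R))\le\lambda$ says that
$$\mathrm{FDP}_S(\Phi(\mathbf R))\le\lambda+\sum_lw_l\mathrm{FDP}_S(R_l)\tag{A.1}$$
for every $S$. Taking expectations at $S=\mathcal H_0$ proves sufficiency.

For necessity, fix $\mathcal H_0=[m]$. Maximizing the FDR of $\Phi$ over laws satisfying Assumption 1 is a feasible finite linear program with value at most $\beta$. By duality, there are $w_l\ge0$ and $\lambda\in\mathbb R$ with $\lambda+\alpha\sum_lw_l\le\beta$ such that (A.1) holds at $S=[m]$ for every profile with $|U|\le m$. The empty profile shows that $\lambda\ge0$.

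Now take any such profile and any $S$. Since $n\ge2m$, some permutation of $[n]$ maps $U\cap S$ into $[m]$ and $U\setminus S$ into $[n]\setminus[m]$. Apply the inequality to the relabelled profile. Label invariance then gives (A.1) for $S$.

If $\Phi$ is also order-invariant, (A.1) holds for every permutation of $w$. Averaging over these permutations makes the weights equal. □

### A.2 Proof of Theorem 2

*Proof.* The union gives $\beta^*\le L\alpha$. Let $x\mapsto g+\lambda x$ be a supporting line of $h_m$ at $1/\tau$. By Proposition A.1, $g,\lambda\ge0$. With $\gamma=g/\theta$, Proposition A.2(a) shows that $\Phi_{\gamma,\lambda}$ has quota $k$. Its worst-case FDR is at most
$$\gamma\alpha+\lambda=\tau(g+\lambda/\tau)=\tau h_m(1/\tau).$$

Conversely, apply Theorem 1 to an optimal symmetric rule. This gives $\gamma,\lambda\ge0$ with $\tau g+\lambda\le\beta^*$, where $g=\gamma\theta$. For $x\le1/\tau$, Proposition A.2(b) yields
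$$h_m(x)\le g(1+x/k)+\lambda x\le(1+x/k)(g+\lambda/\tau)\le(1+x/k)\beta^*/\tau.$$
This proves (5). The last claim follows from Proposition A.1 with $x=\min\{k,1/\tau\}$. □

### A.3 Proof of Theorem 3

*Proof.* We begin with the upper bounds, and then show that every rule behaves like a rank rule on a suitable family of inputs.

**Upper bounds.** The union gives the upper bounds in (a) and (b).

For (c), note that a rank rule is order-invariant and has quota $L$. Conditionally i.i.d. sets can be represented as $R_l=Q(V_l)$. Here $Q$ is their conditional quantile function in the fixed total order, and the $V_l$ are i.i.d. uniform variables independent of $Q$. The $j$th rank rule reports $Q(V_{(j)})$.

Put $f(u)=\mathbb E[\mathrm{FDP}_{\mathcal H_0}(Q(u))]$, so that $0\le f\le1$ and $\int_0^1f\le\alpha$. The FDR of the rule is $\int_0^1fb_j$, where
$$b_j(u)=L\binom{L-1}{j-1}u^{j-1}(1-u)^{L-j}.$$
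This integral is largest when $f$ is the indicator of a superlevel set of $b_j$ of measure $\alpha$. That set is an interval because $b_j$ is unimodal. Hence the FDR is at most $\psi_j(\alpha)$.

**Reduction to a rank.** Fix $\epsilon\in(0,\alpha)$ and $N\ge L$. We claim that, for all large $m$, every order-invariant rule with quota $L$ has the following property. There are a rank $j\in[L]$, sets $B_1,\dots,B_N\subseteq[m]$, and a set $S_I$ for each $I\subseteq[N]$, such that
$$\mathrm{FDP}_{S_I}(B_a)\le\mathbb 1\{a\in I\}+\epsilon\quad\text{for all }a,\tag{A.2}$$
$$\mathrm{FDP}_{S_I}\big(\Phi(B_{a_1},\dots,B_{a_L})\big)\ge1-\epsilon\quad\text{if }a_1<\dots<a_L\text{ and }a_j\in I.\tag{A.3}$$

By the theorem of Ramsey [1930], there is an $M$ such that every colouring of the $L$-subsets of $[M]$ with $L+1$ colours is constant on the $L$-subsets of some $N$-element set. Put $\eta=\epsilon/\{2\binom NL\}$ and choose an integer $q\ge2/(\epsilon\eta)$. For $m\ge1+q+\dots+q^M$, choose disjoint sets $D_a\subseteq[m]\setminus\{1\}$ of sizes $q^a$, $a\in[M]$, and let $B_a=\{1\}\cup D_a$.

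For $a_1<\dots<a_L$, the output $R=\Phi(B_{a_1},\dots,B_{a_L})$ contains hypothesis 1. Call the piece $R\cap D_{a_t}$ *thin* if it has fewer than $\eta|D_{a_t}|$ elements. Colour $\{a_1,\dots,a_L\}$ by the largest $t$ whose piece is not thin, or by $0$ if all pieces are thin.

Retain $N$ indices on which the colour is constant. Let $S_\emptyset$ consist of hypothesis 1 and all thin pieces arising from $L$-subsets of these indices. For a set $I$ of retained indices, put $S_I=S_\emptyset\cup\bigcup_{a\in I}D_a$. Then
$$\mathrm{FDP}_{S_\emptyset}(B_a)\le\frac1q+\binom NL\eta\le\epsilon,$$
which proves (A.2).

If the colour is $0$, every output lies in $S_\emptyset$, so (A.3) holds for any $j$. Otherwise let $j$ be the colour, and suppose $a_j\in I$. Then $R\setminus S_I\subseteq\bigcup_{b<a_j}D_b$, which has at most $2q^{a_j-1}$ elements, while $|R|\ge\eta q^{a_j}$. Since $2/(\eta q)\le\epsilon$, (A.3) follows. Renumbering the retained indices in increasing order proves the claim.

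**Lower bound in (a).** Take $N=L$ and $I=\{j\}$. For the profile $(B_1,\dots,B_L)$, (A.2) gives $\mu(S_I)\le1/L+\epsilon$. By (2) and (A.3),
$$\mathrm{FDR}^*(\Phi)\ge(1-\epsilon)\min\{1,\alpha/(1/L+\epsilon)\}.$$
Now let $\epsilon\to0$.

**Lower bound in (b).** Take $N=3L+1$, $I=\{3j-1,3j+1\}$ and $\mathcal H_0=S_I$. Independently, analysis $l$ reports $B_{3l}$ with probability $1-\alpha+\epsilon$. Otherwise it reports $B_{3j+1}$ if $l\le j$, and $B_{3j-1}$ if $l>j$. By (A.2), Assumption 1 holds.

If exactly one analysis uses an index in $I$, the indices are distinct and that index has rank $j$. The FDR is therefore at least $(1-\epsilon)L(\alpha-\epsilon)(1-\alpha+\epsilon)^{L-1}$. Now let $\epsilon\to0$.

**Lower bound in (c).** Let $u$ attain $\psi_j(\alpha)$. Take
$$I=\{a:((a-1)/N,a/N]\subseteq[u,u+\alpha-\epsilon]\},\qquad\mathcal H_0=S_I,\qquad R_l=B_{\lceil NV_l\rceil},$$
with i.i.d. uniform $V_l$. These sets are i.i.d. and satisfy Assumption 1 by (A.2). Their indices are distinct with probability at least $1-L^2/N$. Since $b_j\le L$, the index of rank $j$ lies in $I$ with probability at least $\psi_j(\alpha)-L(\epsilon+2/N)$. By (A.3), the FDR is at least
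$$(1-\epsilon)\{\psi_j(\alpha)-L(\epsilon+2/N)-L^2/N\}.$$
Replace $\psi_j(\alpha)$ by its minimum over $j$, and let $N\to\infty$ and $\epsilon\to0$.

**The constant $c_L$.** We have $\psi_j(\alpha)\le\alpha\max b_j$, and $\psi_j(\alpha)/\alpha\to\max b_j$ by continuity. With $v(t)=t^t/t!$ and $v(0)=1$,
$$\max b_j=L\,v(j-1)\,v(L-j)/v(L-1).$$
The ratio $v(t+1)/v(t)$ equals $1$ at $t=0$ and $(1+1/t)^t$ for $t\ge1$, so it is increasing. Thus $v$ is log-convex, and the median rank minimizes $\max b_j$. The formula for odd $L$ follows by evaluating $b_j$ at $1/2$, and the asymptotic form follows from Stirling's formula. □

## B Additional proofs

### B.1 Proof of Proposition A.1

*Proof.* Repeating the last point of a chain shows that $h_m$ is nondecreasing. Also $h_m(1)=1$ and $h_m(2)<2$, which gives concavity at $K=1$.

For $K\ge2$, take optimal chains $r$ and $s$ of lengths $K-1$ and $K+1$. We may assume that both end at $m$. Let $j\ge1$ be the smallest index with $s_{j+1}\le r_j$. It exists because $r_{K-1}=m$, and it satisfies $r_{j-1}<s_j\le s_{j+1}\le r_j$. The chains
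$$(r_0,\dots,r_{j-1},s_{j+1},\dots,s_{K+1})\quad\text{and}\quad(s_0,\dots,s_j,r_j,\dots,r_{K-1})$$
both have length $K$. Their total value exceeds that of $r$ and $s$ by $(s_j-r_{j-1})(1/s_{j+1}-1/r_j)\ge0$. Hence $h_m$ is concave. It follows that $h_m(x)\le x$, with equality exactly for $x\le1$.

Next, $1-r_{j-1}/r_j\le\sum_{r_{j-1}<i\le r_j}1/i$, with equality exactly when $r_j-r_{j-1}\le1$. So $h_m(x)\le\ell_m$, with equality exactly for $x\ge m$. The chain with points $1,2,4,\dots$ has $\lfloor\log_2m\rfloor+1\ge\ell_m$ steps, each worth at least $1/2$. This gives the lower bound.

For an integer $K\ge2$, the inequality of arithmetic and geometric means gives
$$\sum_{j=2}^Kr_{j-1}/r_j\ge(K-1)m^{-1/(K-1)}.$$
Equality holds for $r_j=m^{(j-1)/(K-1)}$ when these are integers. The function $x-(x-1)m^{-1/(x-1)}$ is concave on $(1,\infty)$ and tends to $1$ as $x\downarrow1$, so it also dominates the linear interpolant. □

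### B.2 Proof of Proposition A.2

*Proof.* (a) Let hypothesis $i$ lie in at least $k$ of the sets, and define
$$\nu_t=\frac1L\sum_{l:\,i\in R_l}\frac{\mathbb 1\{t\in R_l\}}{|R_l|}.$$
Then $\sum_t\nu_t\ge\theta$ and $\nu_t\le\min\{\mu_t,\mu_i\}$. It suffices to find a level set $R$ that contains $i$ and has $\Delta_\gamma(R)\le\lambda$. Suppose there is none.

Start from the level set $R=U$, and put $R'=\{t\in R:\gamma\mu_t\ge1/|R|\}$. This is a level set, and
$$\lambda<\Delta_\gamma(R)=\sum_{t\in R\setminus R'}\Big(\frac1{|R|}-\gamma\mu_t\Big)\le\sum_{t\in R\setminus R'}\Big(\frac1{|R|}-\gamma\nu_t\Big).\tag{B.1}$$
In particular, $R'\ne R$. If $i\in R'$, repeat the step with $R'$ in place of $R$. If $i\notin R'$, then $\gamma\nu_t\le\gamma\mu_i<1/|R|$ for every $t$. In that case extend the last sum in (B.1) to all of $R$, and stop.

Suppose the process takes $K$ steps. The sizes of the sets $R$, in reverse order, form a chain, and the ranges of summation partition $U$. Adding the inequalities gives $K\lambda<h_m(K)-\gamma\theta$, a contradiction.

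(b) Put $\lambda'=\lambda+g/k$. It suffices to treat integer $x$. Suppose the conclusion fails. Writing $d_j=1-r_{j-1}/r_j$, choose a chain that maximizes
$$G=\sum_{j=1}^K(d_j-\lambda')$$
over all lengths, with $K$ as small as possible. A maximizer exists because repeated points can be deleted without lowering $G$. By supposition, $G>g$.

Deleting any point $r_j$ with $j\ge1$ strictly lowers $G$. For $j=K$, this gives $d_K>\lambda'$. For $j<K$, the deletion changes $G$ by $\lambda'-d_jd_{j+1}$, so
$$d_jd_{j+1}>\lambda'.\tag{B.2}$$
Thus every $d_j$ exceeds $\lambda'$.

Let $D_j=[r_j]\setminus[r_{j-1}]$, which has $d_jr_j$ elements. Consider the probability distribution that spreads mass $(d_j-\lambda')/G$ uniformly over $D_j$, and let $f_j$ be its mass at each point of $D_j$. By (B.2), for $j<K$,
$$Gf_j=\frac{1-\lambda'/d_j}{r_j}>\frac{1-d_{j+1}}{r_j}=\frac1{r_{j+1}}\ge Gf_{j+1}.$$
The distribution is therefore a mixture of the uniform distributions on the nested sets $[r_b]$. Its weights are $\omega_b=r_b(f_b-f_{b+1})$, where $f_{K+1}=0$.

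We now round this mixture to a profile. For $l\le k$, let $R_l=[r_b]$, where $b$ is the smallest index with $\omega_1+\dots+\omega_b\ge l/k$. Let the other $L-k$ sets be empty. On any interval of indices $b$, the frequency among these $k$ sets differs from the total weight by at most $1/k$. The function $b\mapsto\mathrm{FDP}_{D_j}([r_b])$ takes values in $[0,1]$, and its superlevel sets are intervals. Consequently,
$$\mu(D_j)\le\theta\Big(\frac{d_j-\lambda'}G+\frac1k\Big).$$

The output on this profile contains hypothesis 1. By label invariance, it is a union of blocks. If $D_j$ is the last of them, the output has at most $r_j$ elements, and (3) gives
$$d_j\le\mathrm{FDP}_{D_j}(\Phi(\mathbf R))\le\lambda+\gamma\mu(D_j)\le\lambda'+\frac gG(d_j-\lambda')<d_j.$$
This is a contradiction. □

### B.3 Proof of Proposition 1

*Proof.* Fix a profile $(B_1,\dots,B_L)$ with union $U$ of size at most $m$. Let $R$ be its output and let $i\in R$. Take $\mathcal H_0=([n]\setminus U)\cup\{i\}$, of size $n_0\ge n-m$. For $j\in\mathcal H_0$, let $B_a^j$ be $B_a$ with $i$ replaced by $j$. By symmetry, the output on any ordering of $B_1^j,\dots,B_L^j$ has false discovery proportion $1/|R|$.

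We first specify the law of one analysis. Put $z_a=n/(n_0\alpha|B_a|)$ if $i\in B_a$, and $z_a=1$ otherwise. Let $Z=\sum_az_a$. Draw an index $a$ with probability $z_a/Z$. Assign p-value $0$ on $B_a\setminus\{i\}$ and p-value $1$ to the other non-nulls. Give the nulls i.i.d. uniform p-values independent of $a$, and apply BH.

Suppose at most $m$ p-values are fixed at $0$, some are fixed at $1$, and the rest are independent uniforms. If BH rejects any of the uniforms, they form at least a fraction $1/(m+1)$ of its rejections. The FDR guarantee of BH under independence thus shows that it rejects none of them with probability at least $\kappa=1-(m+1)\alpha$.

It follows that, given $a$ with $i\notin B_a$, the rejection set is $B_a$ with probability at least $\kappa$. Given $a$ with $i\in B_a$, apply the same bound with $p_j$ replaced by $0$, and require also the independent event $p_j\le\alpha|B_a|/n$. This shows that the rejection set is $B_a^j$ with probability at least $\kappa\alpha|B_a|/n$, for each $j\in\mathcal H_0$.

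Put $\epsilon=\kappa L/Z$. Each outcome $(a,B_a)$ of the first kind has probability at least $\epsilon/L$, and each outcome $(a,B_a^j)$ of the second kind has probability at least $\epsilon/(Ln_0)$. We can therefore couple $L$ copies of this analysis as follows. With probability $\epsilon$, draw a uniform $j\in\mathcal H_0$ and a uniform permutation $\sigma$, and give analysis $l$ the outcome $(\sigma(l),B_{\sigma(l)}^j)$. Otherwise draw the outcomes from their normalized residual marginal laws. Finally, draw each p-value vector from its conditional law given its outcome.

These are BH analyses, so $\beta\ge\epsilon/|R|$. Since $Z/L\le n\mu_i/(n_0\alpha)+1$ and $|R|\le m$,
$$\frac{\beta|R|\mu_i}\alpha\ge\frac{n_0}n(\kappa-\beta m)\ge1-\delta.$$
This holds for every $i\in R$, so $R$ satisfies (1) with $\gamma\alpha=\beta/(1-\delta)$. □

### B.4 Proof of Corollary 1

*Proof.* Part (a) follows from (5) at $x=1/\tau$ and Proposition A.1.

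For (b), Proposition A.2(a) shows that $\Phi_{\gamma,0}$ has quota $k$ when $\gamma=\ell_m/\theta$. Its worst-case FDR is at most $\min\{1,\tau\ell_m\}$.

Conversely, suppose $\Phi_{\gamma,0}$ has quota $k$. Proposition A.2(b) at $x=m$ gives $\gamma\theta(1+m/k)\ge\ell_m$. The profile in which every set is $\{1\}$ gives $\gamma\ge1$. If $\lceil L/\gamma\rceil$ sets equal $\{1\}$ and the rest are empty, the procedure rejects hypothesis 1. By (2), its worst-case FDR is at least $\min\{1,\alpha/(1/\gamma+1/L)\}$. The lower limit of this bound is at least $\min\{1,\tau\ell_m\}$.

Strictness for $1<1/\tau<m$ follows from the equality cases in Proposition A.1. □

### B.5 Proof of Proposition 2

*Proof.* Take disjoint sets $D_l\subseteq[m]\setminus\{1\}$ of sizes $q^l$, and let $R_l=\{1\}\cup D_l$. The output consists of hypothesis 1 and some of the blocks. If it contained no block, the choice $\mathcal H_0=\{1\}$ would satisfy Assumption 1 and give FDR one. So it has a last block $D_l$, which makes up at least a fraction $1-1/q$ of it.

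Suppose that some profile $\mathbf R'$ with $|U(\mathbf R')|\le m$ has a nonempty output disjoint from $R_l'$. Since $n\ge2m$, we can relabel $\mathbf R'$ so that it shares no hypothesis with $\mathbf R$. Take $\mathcal H_0=D_l\cup\Phi(\mathbf R')$. Present each of $\mathbf R$ and $\mathbf R'$ with probability $\alpha$, and the empty profile otherwise.

Analysis $l$ makes false discoveries only on $\mathbf R$, and the others only on $\mathbf R'$. Hence Assumption 1 holds, while the merged FDR is at least $(2-1/q)\alpha$. This is a contradiction. □

## C Additional discussions about related work and scope

**Remark C.1.** Theorem 1 uses the duality idea behind the characterizations of e-merging functions by Vovk and Wang [2021] and Wang [2025]. Its sufficiency part is an instance of the e-closure principle of Xu et al. [2025]. Sun and Wang [2026] give complete classes of FDR procedures whose input is one e-value per hypothesis. Ignatiadis et al. [2024] show that every FDR procedure is e-BH applied to some compound e-values, without restricting how those e-values depend on the sets being merged. The main contributions here are the lower bounds and optimal rules in Theorems 2 and 3, for which we know of no earlier counterpart.

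**Remark C.2.** The invariance and quota conditions are borrowed from social choice theory, and Proposition 2 is in the spirit of Arrow [1951]. The use of Ramsey's theorem to reduce a general rule to one based on ranks follows Yao [1981]. The exchange argument in Appendix B.1 is the standard one for paths with Monge weights [Aggarwal et al., 1994].

**Remark C.3.** The lower bounds are worst-case statements about deterministic functions of the rejection sets. They do not cover randomized rules, and reporting a uniformly chosen $R_l$ keeps common discoveries at FDR level $\alpha$. Nor do they cover methods that return to the underlying data, such as those of Lee and Ren [2024] and Li and Zhang [2025b]. The lower bounds in Theorem 3(b) and (c) are proved only for extremely large $m$. For fixed finite $L$ and $m$, Theorem 2 leaves a gap of at most a factor of four.
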